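\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algpseudocode,algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{hypothesis}[theorem]{\bf Hypothesis}
\newenvironment{pf}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ss}{\mathcal{S}_s}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Blind One-Bit Compressive Sampling with Arbitrary Extra Measurements:\\ The $s^{3/2}$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The blind model of Shen and Suter seeks the sparsest vector consistent with given 1-bit measurements. It reconstructs an $s$-sparse signal in $\R^n$ as soon as the matrix contains about $s\log n$ Gaussian rows, whatever its other rows are. We ask how many Gaussian rows a polynomial-time algorithm needs in order to do the same. We give a convex algorithm, with no tuning parameter, that attains the error bound of the $\ell_0$ model for all $s$-sparse signals once $O(s^{3/2}\log^2 n)$ Gaussian rows are mixed into an arbitrary fixed matrix of polynomial size. The algorithm is told neither the sparsity nor which rows are Gaussian. An average-case reduction shows that the exponent $3/2$ is optimal, assuming hardness of sparse principal component analysis with a negative spike. A matching lower bound for low-degree polynomial tests holds unconditionally. If the other rows may depend on the Gaussian ones, the exponent becomes $2$. Thus, under the same assumption, adding correct and noiseless measurements can make 1-bit reconstruction intractable.
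\end{abstract}

\section{Introduction}

Compressive sampling recovers a sparse signal $x\in\R^n$ from a small number of linear measurements $\Phi x$. If $x$ has $s$ nonzero entries, about $s\log n$ Gaussian rows suffice for $\ell_1$ minimization to find it \cite{CT}. This guarantee survives the addition of any further rows to $\Phi$, because new equations only shrink a feasible set that still contains $x$. In this respect $\ell_1$ minimization is a complete substitute for $\ell_0$ minimization.

In 1-bit compressive sampling \cite{BB} one observes only
\begin{equation}\label{eq:1bit}
y=\mathrm{sign}(\Phi x),\qquad \mathrm{sign}(0):=1,
\end{equation}
and the goal is to find the direction of $x$. Shen and Suter \cite{SS} proposed to take the sparsest nonzero vector consistent with $y$. They called the model \emph{blind} because it does not use $s$. It does not use the distribution of the rows either. If $m$ of the rows are Gaussian, its error is $O(s\log(mn)/m)$ regardless of the others \cite{JLBB}. The model is not tractable, however, and the reweighted algorithm of \cite{SS} comes with no error bound.

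When \emph{all} rows are Gaussian, efficient methods have caught up with the $\ell_0$ model. Plan and Vershynin \cite{PV} analyzed a linear program. Normalized binary iterative hard thresholding (BIHT) attains the optimal error $s/m$ up to logarithms \cite{MM,CY}, and it is instance optimal \cite{CM}. These methods form sums over the rows, and their analyses need the sums to concentrate. They give no guarantee when the random rows are pooled with rows of unknown origin, such as those from a structured sensor or those selected because an earlier estimate found them ambiguous.

In this paper, we determine how many Gaussian rows efficient reconstruction needs in that situation. Suppose that $\Phi$ has $M$ rows, of which an unknown set of $m$ are Gaussian, and put
\begin{equation}\label{eq:kappa}
\kappa:=\min\{M/m,\ \sqrt s\}.
\end{equation}
The required size of $m$, with logarithms omitted, is as follows.
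\begin{center}
\begin{tabular}{l|c|c|c}
extra rows & $\ell_0$ model & polynomial time & polynomial time, worst $M$\\ \hline
independent of the Gaussian rows & $s$ & $s\kappa$ & $s^{3/2}$\\
dependent on the Gaussian rows & $s$ & $s\kappa^2$ & $s^{2}$
\end{tabular}
\end{center}

There are two main results. The first is the upper bound for independent extra rows (Theorem~\ref{thm:upper}). It is unconditional, it is uniform over all sparse signals, and it gives the same error bound as the $\ell_0$ model. The upper bound for dependent rows is an easy by-product. The second main result is a reduction (Theorem~\ref{thm:reduction}) that matches both lines of the table, for every $\kappa$, up to a factor $s^{\epsilon}$ when $n\ge s^2$. It applies to all polynomial-time algorithms, including those that know $s$ and seek only a constant correlation with $x$. The resulting hardness is conditional on Hypothesis~\ref{hyp}, a version of the conjectured hardness of sparse principal component analysis (PCA) with a negative spike.

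Section~\ref{sec:models} describes the models and the related work. Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:analysis} analyzes it. The lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} concludes.

\section{Models for One-Bit Sampling with Extra Measurements}\label{sec:models}

In this section, we recall the two reconstruction models that concern us, define the matrices to be studied, and show that the two models behave differently on them.

Let $\Ss$ be the set of unit vectors in $\R^n$ with at most $s$ nonzero entries, and let $B_1$ and $B_2$ be the unit balls of the $\ell_1$- and $\ell_2$-norms. We assume $n\ge4$ and write $t_+:=\max\{t,0\}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. If $\phi_i$ is the $i$th row of $\Phi$, we set
$$
b_i:=y_i\phi_i,\qquad \K:=\{u\in\R^n:\ \ip{b_i}{u}\ge0,\ i=1,\dots,M\}.
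$$
The vectors in the cone $\K$ are called \emph{consistent}. The model of Shen and Suter \cite{SS} is
\begin{equation}\label{model:l0}
\min\|u\|_0\quad\mbox{s.t.}\quad u\in\K,\quad \|\Phi u\|_1=1,
\end{equation}
and that of Plan and Vershynin \cite{PV} is
\begin{equation}\label{model:l1}
\min\|u\|_1\quad\mbox{s.t.}\quad u\in\K,\quad \|\Phi u\|_1=1.
\end{equation}
In \eqref{model:l0} the normalization has no effect on which directions are preferred. In \eqref{model:l1} it does, and every row contributes to it.

\begin{definition}
Let $G$ be an $m\times n$ matrix with independent standard Gaussian entries, and let $E$ be an $(M-m)\times n$ matrix. The matrix $\Phi$ consists of the rows of $G$ and $E$ in an unknown order. The extra rows $E$ are \emph{oblivious} if $E$ is independent of $G$, for instance if it is deterministic. They are \emph{adaptive} if $E$ may depend on $G$ in any way. In both cases all $M$ signs in \eqref{eq:1bit} are correct.
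\end{definition}

This is a semi-random model in the tradition of \cite{BS}. Its linear counterpart was studied by Kelner, Li, Liu, Sidford and Tian \cite{KLLST}. There $\ell_1$ minimization is unaffected, and the issue is nearly linear running time. For binary classification, oblivious and adaptive insertions of correctly labeled points were studied by Larsen, Pabbaraju and Shetty \cite{LPS}. They show that such insertions cost empirical risk minimization at most a logarithmic factor over the optimal error, and they ask what happens to efficient algorithms that rely on distributional assumptions. Our results address this question for sparse halfspaces under the Gaussian distribution.

Extra rows do not affect the guarantee for model \eqref{model:l0}, as we verify after Lemma~\ref{lem:fine}. A single oblivious row can ruin model \eqref{model:l1}.

\begin{prop}
Let $x\in\Ss$ and $n\ge s+3m$, and let $\mathbf 1_T$ be the indicator vector of the complement $T$ of the support of $x$. Let $E$ consist of the single row $t\mathbf 1_T^\top$, or of $t$ copies of $\mathbf 1_T^\top$. With probability at least $1-e^{-cm}$, any solutions $u_t$ of \eqref{model:l1} satisfy $\ip{u_t}{x}/\|u_t\|_2\to0$ as $t\to\infty$.
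\end{prop}
\begin{pf}
By Wendel's theorem \cite{We}, with the stated probability the convex hull of the at least $3m$ columns of $G$ indexed by $T$ contains the origin. Thus $Gw=0$ for some $w\ge0$ supported on $T$ with $\|w\|_1=1$. Rescale the normalization to $\|\Phi u\|_1=t$. On $\K$ it reads $\ip{\mathbf 1_T}{u}+\|Gu\|_1/t=1$. Since $w$ is feasible, $\|u_t\|_1\le1$, and hence $\ip{\mathbf 1_T}{u_t}\to1$. Therefore the entries of $u_t$ outside $T$ tend to zero, while $\liminf\|u_t\|_2\ge n^{-1/2}$.
\end{pf}

\section{An Algorithm for Blind Reconstruction}\label{sec:alg}

In this section, we replace the normalization in \eqref{model:l1} by one that the algorithm finds for itself. For a nonzero $z\in\K$, called an \emph{anchor}, consider the linear program
$$
\mathrm{LP}(z):\qquad \min\|u\|_1\quad\mbox{s.t.}\quad u\in\K,\quad\ip{z}{u}=1 .
$$
We shall see that $\mathrm{LP}(z)$ is accurate whenever $z$ makes a small constant angle with $x$. The difficulty is to find such a $z$.

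For this purpose we use a strongly convex approximation of the squared $\ell_1$-norm, familiar from online learning \cite{GLS}. Put
$$
q:=\lceil2\log n\rceil,\qquad p:=\frac{q}{q-1},\qquad R(u):=\tfrac12\|u\|_p^2 .
$$
Then $\|u\|_p\le\|u\|_1\le\sqrt e\,\|u\|_p$ and $\|\nabla R(u)\|_q=\|u\|_p$. The function $R$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (see \cite{BCL}), so
\begin{equation}\label{eq:strong}
\ip{\nabla R(u)-\nabla R(v)}{u-v}\ \ge\ \frac{\|u-v\|_1^2}{6\log n}.
\end{equation}
Candidate anchors come from two families of convex programs:
\begin{align*}
\mathrm P(j,\sigma):&\qquad \min R(u)\quad\mbox{s.t.}\quad u\in\K,\quad \sigma u_j\ge1,\\
\mathrm Q(\gamma):&\qquad \min R(u)+\gamma\sum_{i=1}^M(1-\ip{b_i}{u})_+\quad\mbox{s.t.}\quad u\in\K .
\end{align*}
The first family fixes the scale through a single coordinate, a device used in \cite{SWW,DH} to find sparse vectors in subspaces. It gives the bounds that do not depend on $M/m$. The second family consists of support vector machines restricted to $\K$, and it is better when $M/m<\sqrt s$.

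\begin{algorithm}
\caption{(Blind reconstruction with extra measurements)}\label{alg}
\begin{algorithmic}
\State \textbf{Input}: the matrix $\Phi$ and the signs $y$.
\State Step 1: Solve $\mathrm P(j,\sigma)$ for $1\le j\le n$ and $\sigma=\pm1$, skipping the infeasible programs. Solve $\mathrm Q(\gamma)$ for every power of two $\gamma\in[1/M,1]$. Let $\mathcal Z$ be the set of nonzero solutions.
\State Step 2: For each $z\in\mathcal Z$ compute a solution $u$ of $\mathrm{LP}(z)$. Among these solutions, let $z^\star$ be one with the smallest ratio $\|u\|_1/\|u\|_2$.
\State Step 3: Compute a solution $u^\star$ of $\mathrm{LP}(z^\star)$.
\State \textbf{Output}: $\hat x=u^\star/\|u^\star\|_2$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} uses neither $s$ nor $m$. It solves $O(n+\log M)$ explicit convex programs of polynomial size. As is customary, we count this as polynomial time, and here and in Section~\ref{sec:lower} we disregard the finite precision of real numbers.

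\section{Recovery Analysis}\label{sec:analysis}

In this section, we prove the error bound for Algorithm~\ref{alg}. For the analysis only, we number the rows so that the Gaussian rows $g_1,\dots,g_m$ come first.

Let us indicate where the exponent $3/2$ comes from. For the right choice of $(j,\sigma)$, the solution $u$ of $\mathrm P(j,\sigma)$ has $\|u\|_2\ge1$ and $\|u\|_1=O(s)$. Uniform convergence over all such vectors calls for about $s^2$ Gaussian rows. However, pairing the optimality condition with $x$ shows that the Lagrange multipliers of the Gaussian rows, weighted by $|\ip{g_i}{x}|$, sum to at most $s^{3/2}$. When $m$ is larger than this, most multipliers are small. Then $u$ is close to a vector determined by the extra rows and a small fraction of the Gaussian rows, and the remaining Gaussian rows act as fresh measurements. The last step follows the principle of sample compression \cite{LW}.

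We begin with a standard estimate. For $T\subset\R^n$ let $w(T):=\Ex\sup_{u\in T}|\ip{g}{u}|$, where $g$ is a standard Gaussian vector. Recall that $w(B_1)\le2\sqrt{\log n}$.

\begin{lemma}\label{lem:conc}
Let $T\subset2B_2$, let $f:\R\to\R$ be $1$-Lipschitz, and let $t>0$. If $g_1,\dots,g_k$ are independent standard Gaussian vectors and $k\ge64w(T)^2/t^2$, then with probability at least $1-e^{-kt^2/32}$,
$$
\sup_{u\in T}\Big|\frac1k\sum_{i=1}^kf(\ip{g_i}{u})-\Ex f(\ip{g}{u})\Big|\le t .
$$
\end{lemma}
\begin{pf}
We may assume $f(0)=0$. By symmetrization and contraction \cite{LT}, the supremum has mean at most $4w(T)/\sqrt k\le t/2$. It is a $(2/\sqrt k)$-Lipschitz function of $(g_1,\dots,g_k)$, so Gaussian concentration finishes the proof.
\end{pf}

The next lemma locates consistent vectors to constant accuracy. It allows an $\ell_1$-ball with an arbitrary center. Its proof uses the additivity of $\|Gu\|_1$ on consistent vectors, as in \cite{Fo}.

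\begin{lemma}\label{lem:coarse}
There is an absolute constant $c_0>0$ with the following property. Suppose that $r:=c_0\sqrt{m/\log n}\ge\sqrt s$. Fix $u_0\in\R^n$ and $I\subset\{1,\dots,m\}$ with $|I|\ge m/2$. With probability at least $1-e^{-c_0m}$ over the rows in $I$, we have $\ip{u}{x}\ge0.9\|u\|_2>0$ for all $x\in\Ss$ and all $u\in u_0+rB_1$ such that
\begin{itemize}
\item[(a)] $\ip{g_i}{u}\ip{g_i}{x}\ge0$ for all $i\in I$, and
\item[(b)] either $\|u\|_2\ge1$, or $|\ip{g_i}{u}|\ge1$ for at least $m/2$ indices $i\in I$.
\end{itemize}
\end{lemma}
\begin{pf}
Let $T:=(\R u_0+3rB_1)\cap2B_2$. Splitting each vector of $T$ into its components along and orthogonal to $u_0$ gives $w(T)\le2+6r\sqrt{\log n}\le8c_0\sqrt m$. Define
$$
\|v\|_I:=\frac{\sqrt{\pi/2}}{|I|}\sum_{i\in I}|\ip{g_i}{v}|.
$$
If $c_0$ is small enough, Lemma~\ref{lem:conc} with $t=1/200$ shows that, with the stated probability, $|\,\|v\|_I-\|v\|_2|\le0.01$ for all $v\in T$.

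Let $x$ and $u$ be as in the statement. If $\|u\|_2<1/2$, then $u\in T$ and $\|u\|_I\le0.51$, whereas (b) gives $\|u\|_I\ge\frac12\sqrt{\pi/2}>0.6$. Hence $\|u\|_2\ge1/2$. With $\bar u:=u/\|u\|_2$, the vectors $\bar u$, $x$ and $\bar u+x$ therefore lie in $T$. By (a), $\|\bar u+x\|_I=\|\bar u\|_I+\|x\|_I$. Thus $\|\bar u+x\|_2\ge1.97$, which gives $\ip{\bar u}{x}\ge0.9$.
\end{pf}

The following lemma supplies the final accuracy. It is a form of the local tessellation estimates in \cite{JLBB,CY}.

\begin{lemma}\label{lem:fine}
Let $C_1$ be a large absolute constant, and suppose that $\varepsilon:=C_1s\log(mn)/m\le1/24$. With probability at least $1-n^{-s}/2$ the following holds. If $x\in\Ss$, $x+h\in\K$,
$$
\|h\|_1\le2\sqrt s\,\|h\|_2\quad\mbox{and}\quad|\ip{h}{x}|\le\tfrac12\|h\|_2,
$$
then $\|h\|_2\le18\varepsilon$.
\end{lemma}
\begin{pf}
For each support of size $s$ take an $m^{-3}$-net of the corresponding unit sphere. The union $\mathcal N$ of these nets has at most $(3nm^3)^s$ points. Fix $x_0\in\mathcal N$, let $P$ be the orthogonal projection onto $x_0^\perp$, and set
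$$
I:=\{i\le m:\ \varepsilon\le\ip{g_i}{x_0}\le2\varepsilon\}.
$$
Each index belongs to $I$ with probability at least $0.39\varepsilon$, so $|I|\ge\varepsilon m/5$ except with probability $e^{-c\varepsilon m}$. The vectors $Pg_i$ are independent of $I$, and $T:=P(2\sqrt sB_1\cap B_2)$ has $w(T)\le1+4\sqrt{s\log n}$. We apply Lemma~\ref{lem:conc} conditionally on $I$. Except with probability $e^{-c\varepsilon m}$,
\begin{equation}\label{eq:local}
\frac1{|I|}\sum_{i\in I}(-\ip{g_i}{v})_+\ \ge\ \frac{\|v\|_2}{\sqrt{2\pi}}-0.05\qquad\mbox{for all }v\in T.
\end{equation}
If $C_1$ is large, then with probability at least $1-n^{-s}/2$ this holds for every $x_0\in\mathcal N$, and all entries of $G$ are at most $m$ in absolute value.

Given $x$ and $h\ne0$, choose $x_0$ within $m^{-3}$ of $x$ in the net of a support containing that of $x$. Let $\bar h:=h/\|h\|_2$. Then $|\ip{\bar h}{x_0}|\le0.6$, so $\|P\bar h\|_2\ge0.8$. By \eqref{eq:local}, some $i\in I$ has $\ip{g_i}{P\bar h}\le-1/4$. For this index, $\ip{g_i}{\bar h}\le-1/4+2\varepsilon\le-1/6$. Moreover $|\ip{g_i}{x-x_0}|\le\sqrt s/m^2\le\varepsilon/2$, so $0<\ip{g_i}{x}\le3\varepsilon$. Consistency now gives $0\le\ip{g_i}{x+h}\le3\varepsilon-\|h\|_2/6$.
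\end{pf}

These two lemmas contain the known guarantee for model \eqref{model:l0}. Any solution is $s$-sparse, and after normalization it has correlation at least $0.9$ with $x$, by Lemma~\ref{lem:coarse} with $u_0=0$. A positive multiple of it thus equals $x+h$ with $h\perp x$ and $\|h\|_0\le2s$. Lemma~\ref{lem:fine} gives $\|h\|_2\le18\varepsilon$, whatever $E$ is.

We now turn to Step 1. Fix an absolute constant $\delta\in(0,1/24]$ so small that
\begin{equation}\label{eq:delta}
6\delta\log\frac{4e}{6\delta}\le\frac{c_0}4 .
\end{equation}
Call $G$ \emph{regular} if all its columns have norm at most $2\sqrt m$ and, for every $x\in\Ss$, at most $2\delta m$ of its rows satisfy $|\ip{g_i}{x}|\le\delta$. If $m\ge Cs\log n$, then $G$ is regular with probability at least $1-2e^{-cm}$. Indeed, the first condition fails with probability at most $ne^{-m/2}$. The second follows from Lemma~\ref{lem:conc} with tolerance $0.4\delta^2$ and $f(t)=(2\delta-|t|)_+$, whose Gaussian mean is at most $1.6\delta^2$.

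Every program in Step 1 has the form
\begin{equation}\label{eq:form}
\min_v\ R(v)+F(v)+\sum_{i=1}^m\varphi(\ip{b_i}{v}).
\end{equation}
Here $\varphi(t)=+\infty$ for $t<0$. For $t\ge0$ we have $\varphi(t)=0$ in $\mathrm P(j,\sigma)$ and $\varphi(t)=\gamma(1-t)_+$ in $\mathrm Q(\gamma)$. The function $F$ is the sum of the terms $\varphi(\ip{b_i}{v})$ over the extra rows, plus the indicator function of $\{\sigma v_j\ge1\}$ in the case of $\mathrm P(j,\sigma)$. Both $F$ and $\varphi$ are polyhedral convex functions. By the subdifferential calculus for such functions \cite[Section 23]{Ro}, the solution $u$ satisfies
\begin{equation}\label{eq:kkt}
\nabla R(u)+f=\sum_{i=1}^m\lambda_ib_i,\qquad f\in\partial F(u),\quad-\lambda_i\in\partial\varphi(\ip{b_i}{u}).
\end{equation}
Since $\varphi$ is nonincreasing, every $\lambda_i$ is nonnegative.

\begin{lemma}\label{lem:mult}
Suppose that $G$ is regular and $m\ge256s\kappa/\delta^2$. For every $x\in\Ss$, one of the programs in Step 1 has a solution $u$ such that
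\begin{itemize}
\item[(i)] $\|u\|_p\le23\kappa\sqrt s/\delta$;
\item[(ii)] the multipliers in \eqref{eq:kkt} satisfy $\sum_{i=1}^m\lambda_i\ip{b_i}{x}\le\Lambda:=23s\kappa/\delta$;
\item[(iii)] either $\|u\|_2\ge1$, or $\ip{b_i}{u}\ge1$ for at least $3m/4$ Gaussian rows.
\end{itemize}
\end{lemma}
\begin{pf}
Consider any $\mathrm Q(\gamma)$, or any $\mathrm P(j,\sigma)$ with $\sigma x_j>0$. Since $x\in\K$, we have $F(u+x)\le F(u)$, and so $\ip{f}{x}\le0$. Pairing \eqref{eq:kkt} with $x$ gives
\begin{equation}\label{eq:pair}
\sum_{i=1}^m\lambda_i\ip{b_i}{x}\le\ip{\nabla R(u)}{x}\le\|u\|_p\|x\|_p\le\sqrt s\,\|u\|_p .
\end{equation}
Hence (ii) follows from (i) for these programs.

If $\kappa=\sqrt s$, choose $j$ and $\sigma$ with $\sigma x_j=\|x\|_\infty$. The vector $x/\|x\|_\infty$ is feasible for $\mathrm P(j,\sigma)$, so $\|u\|_p\le s$. Also $\|u\|_2\ge|u_j|\ge1$. This proves (i) and (iii).

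If $\kappa=M/m$, let $\gamma$ be the power of two with
$$
\frac{128Ms}{\delta^2m^2}<\gamma\le\frac{256Ms}{\delta^2m^2}.
$$
It lies in $[1/M,1]$. Comparing the solution $u$ of $\mathrm Q(\gamma)$ with the origin gives $\|u\|_p\le\sqrt{2\gamma M}$, which proves (i). Suppose that more than $m/4$ Gaussian rows have $\ip{b_i}{u}<1$. Each of them has $\lambda_i\ge\gamma$, and by regularity at least $m/8$ of them have $\ip{b_i}{x}>\delta$. Then \eqref{eq:pair} yields $\gamma\delta m/8\le\sqrt{2\gamma Ms}$, contrary to the lower bound on $\gamma$. This proves (iii).
\end{pf}

The next lemma is the key step. It rounds the small multipliers at random, in the manner of Maurey's empirical method, and leaves the extra rows untouched.

\begin{lemma}\label{lem:compress}
Let $u$ and the program \eqref{eq:form} be as in Lemma~\ref{lem:mult}, and put $\theta:=\Lambda/(\delta^2m)$. There are disjoint sets $J_0,J_1\subset\{1,\dots,m\}$, each of size at most $3\delta m$, such that the solution $u_0$ of
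\begin{equation}\label{eq:compressed}
\min_v\ R(v)+F(v)+\sum_{i\in J_0}\varphi(\ip{b_i}{v})-\theta\sum_{i\in J_1}\ip{b_i}{v}
\end{equation}
satisfies
$$
\|u-u_0\|_1\le\frac{276\,s\kappa\log^{3/2}n}{\delta^3\sqrt m}.
$$
\end{lemma}
\begin{pf}
Let $J_0$ consist of the indices $i\le m$ with $\ip{b_i}{x}\le\delta$ or $\lambda_i>\theta$. By Lemma~\ref{lem:mult}(ii), the multipliers of the rows with $\ip{b_i}{x}>\delta$ sum to at most $\Lambda/\delta=\theta\delta m$. Together with regularity, this gives $|J_0|\le3\delta m$.

Put each Gaussian index $i\notin J_0$ into $J_1$ independently with probability $\lambda_i/\theta$, and set
$$
\xi:=\sum_{i\le m,\ i\notin J_0}\lambda_ib_i-\theta\sum_{i\in J_1}b_i .
$$
Since $\Ex|J_1|\le\delta m$, the probability that $|J_1|>3\delta m$ is at most $1/3$. The coordinate $\xi_j$ is a sum of independent centered variables with ranges of length $\theta|G_{ij}|$, and $\sum_iG_{ij}^2\le4m$. By Hoeffding's inequality and a union bound, $\|\xi\|_\infty>2\theta\sqrt{m\log n}$ has probability at most $2/n\le1/2$. We fix a set $J_1$ for which neither event occurs.

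Write the objective of \eqref{eq:compressed} as $R+\Psi$. It is strongly convex and finite at $u$, so $u_0$ exists and is unique. We have $-\nabla R(u_0)\in\partial\Psi(u_0)$, and \eqref{eq:kkt} says that $\xi-\nabla R(u)\in\partial\Psi(u)$. The monotonicity of $\partial\Psi$ and \eqref{eq:strong} give
$$
\frac{\|u-u_0\|_1^2}{6\log n}\le\ip{\xi}{u-u_0}\le2\theta\sqrt{m\log n}\,\|u-u_0\|_1 .
$$
Substituting the value of $\theta$ completes the proof.
\end{pf}

We can now prove the recovery theorem.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $\kappa$ be given by \eqref{eq:kappa}, and suppose that either
\begin{itemize}
\item[(i)] the extra rows are oblivious and $m\ge Cs(\kappa\log^2n+\log M)$, or
\item[(ii)] the extra rows are adaptive and $m\ge Cs\kappa^2\log n$.
\end{itemize}
Then with probability at least $1-n^{-s}$, simultaneously for all $x\in\Ss$, Algorithm~\ref{alg} returns a consistent unit vector $\hat x$ with
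$$
\|\hat x-x\|_2\le\frac{Cs\log(mn)}{m}.
$$
In particular, $m\ge C(s^{3/2}\log^2n+s\log M)$ suffices for every oblivious $E$.
\end{theorem}
\begin{pf}
For large $C$, the radius $r$ of Lemma~\ref{lem:coarse} is at least $2\sqrt s$. We work on the event that $G$ is regular and that Lemma~\ref{lem:coarse} holds with $u_0=0$ and $I=\{1,\dots,m\}$. Given $x$, let $u$ be the solution provided by Lemma~\ref{lem:mult}. We first show that
\begin{equation}\label{eq:anchor}
\ip{u}{x}\ge0.9\|u\|_2>0 .
\end{equation}
In case (ii), $\|u\|_1\le46\kappa\sqrt s/\delta\le r$, so \eqref{eq:anchor} is immediate.

In case (i), we condition on $E$. A \emph{description} consists of
\begin{itemize}
\item one of the programs of Step 1;
\item a vector in $\{\mathrm{sign}(Ex'):x'\in\Ss\}$;
\item two disjoint sets $J_0,J_1\subset\{1,\dots,m\}$ of size at most $3\delta m$, with a sign for each of their elements.
\end{itemize}
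There are at most $2n+M$ programs. By Sauer's lemma, applied on each support, there are at most $n^s(M+1)^s$ sign vectors. The third item has at most $(4e/(6\delta))^{6\delta m}$ values. By \eqref{eq:delta} and the assumption on $m$, there are at most $e^{c_0m/2}$ descriptions.

Each description defines a program \eqref{eq:compressed}, in which the prescribed signs are used as the $y_i$. Let $u_0$ be its solution, or $0$ if it is infeasible. This vector depends on $G$ only through the rows in $J_0\cup J_1$. It is therefore independent of the rows in the complementary set $I$, and $|I|\ge3m/4$. By a union bound, with probability at least $1-e^{-c_0m/2}$, Lemma~\ref{lem:coarse} holds for the pairs $(u_0,I)$ of all descriptions. By Lemma~\ref{lem:compress} and $m\ge Cs\kappa\log^2n$, some description has $\|u-u_0\|_1\le r$. Condition (a) of Lemma~\ref{lem:coarse} holds because $u\in\K$. Condition (b) follows from Lemma~\ref{lem:mult}(iii), because $I$ omits at most $m/4$ rows. This proves \eqref{eq:anchor}.

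Next we consider Step 2. The vector $x/\ip{u}{x}$ is feasible for $\mathrm{LP}(u)$, and every feasible vector has Euclidean norm at least $1/\|u\|_2$. By \eqref{eq:anchor}, every solution of $\mathrm{LP}(u)$ has $\ell_1/\ell_2$ ratio at most $\sqrt s/0.9\le r$. The same bound holds for $z^\star$, by its choice. Lemma~\ref{lem:coarse} with $u_0=0$ now shows that $\bar z:=z^\star/\|z^\star\|_2$ satisfies $\ip{\bar z}{x}\ge0.9$.

Finally, let $x+h$ be the positive multiple of $u^\star$ for which $\ip{\bar z}{h}=0$. Optimality in Step 3 gives $\|x+h\|_1\le\|x\|_1$. Hence the $\ell_1$-norm of $h$ off the support of $x$ is at most its $\ell_1$-norm on the support, and $\|h\|_1\le2\sqrt s\|h\|_2$. Since $h\perp\bar z$, we also have $|\ip{h}{x}|\le\sqrt{0.19}\,\|h\|_2$. If $\varepsilon\le1/24$, Lemma~\ref{lem:fine} gives $\|\hat x-x\|_2\le2\|h\|_2\le36\varepsilon$. Otherwise $\|\hat x-x\|_2\le2\le48\varepsilon$. None of the events used depends on $x$, and their total failure probability is at most $4e^{-cm}+n^{-s}/2\le n^{-s}$.
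\end{pf}

For a single fixed signal only one sign vector $\mathrm{sign}(Ex)$ occurs. The term $\log M$ can then be dropped, and $Cs^{3/2}\log^2n$ Gaussian rows suffice among any number of oblivious ones.

\section{Computational Lower Bounds}\label{sec:lower}

In this section, we show that the conditions of Theorem~\ref{thm:upper} cannot be relaxed by a power of $s$, unless a sparse PCA problem is easier than is believed. All limits are taken as $s\to\infty$. The other parameters are efficiently computable functions of $s$, and $n$ and $M$ are bounded by a polynomial in $s$.

Fix $\rho\in(0,1)$. A \emph{$\rho$-decoder} is a randomized algorithm that receives $(\Phi,y,s,m)$ and, for each fixed $x\in\Ss$ and each admissible choice of extra rows, returns with probability at least $\rho$ a unit vector $\hat x$ with $\ip{\hat x}{x}\ge\rho$. This asks much less than Theorem~\ref{thm:upper} provides.

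\subsection{A reduction from sparse PCA with a negative spike}

Put $N:=s^2$ and $\eta:=s^{-5}$. The problem $\mathrm{NS}(s,d)$ is to distinguish between two distributions of a $d\times N$ matrix $A$.
\begin{itemize}
\item Under $\mathbb Q$, the entries of $A$ are independent standard Gaussians.
\item Under $\mathbb P$, one draws a uniformly random set $S\subset\{1,\dots,N\}$ of size $s$ and sets $v:=\mathbf 1_S/\sqrt s$. The rows of $A$ are then independent centered Gaussian vectors with covariance $I-(1-\eta^2)vv^\top$.
\end{itemize}
Thus, under $\mathbb P$, a sparse vector lies almost in the kernel of $A$. The \emph{advantage} of a test is its acceptance probability under $\mathbb P$ minus that under $\mathbb Q$.

\begin{hypothesis}\label{hyp}
For each fixed $\epsilon\in(0,1)$, no randomized polynomial-time test for $\mathrm{NS}(s,\lfloor s^{2-\epsilon}\rfloor)$ has advantage bounded away from zero.
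\end{hypothesis}

The hardness of sparse PCA with a strong negative spike and fewer than $s^2$ samples is the basis of the lower bounds for sparse regression of Kelner, Koehler, Meka and Rohatgi \cite{KKMR} and of Buhai, Ding and Tiegel \cite{BDT}. Weak negative spikes were used earlier by Brennan and Bresler \cite{BrBr}, whose reductions also apply designed linear maps to Gaussian data. Hypothesis~\ref{hyp} is a variant of these assumptions: we need the entries of $v$ to be nonnegative and $\eta$ to be a small inverse power of $s$. Proposition~\ref{prop:lowdeg} below gives it the same kind of support as is given in \cite{KKMR,BDT}.

The reduction must produce Gaussian rows with correct signs for a signal that it does not know. We split the columns of $A$ in two. The part of $v$ on the first set of columns is the signal. The part on the second set is unknown but nonnegative, and this turns the relation $Av\approx0$ into valid inequalities for the signal.

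Assume $d\le N\le n$ and let $\ell:=\lfloor d/4\rfloor$. Let $A_2$ consist of the last $\ell$ columns of $A$. Let $A_1$ consist of the other columns, followed by enough fresh standard Gaussian columns to have $n$ in all. Let $\chi\in\{0,1\}^\ell$ indicate the elements of $S$ among the last $\ell$ columns, and let $L:=\|\chi\|_1$. When $L\le s/2$, let $x\in\Ss$ be the normalized indicator vector of the other $s-L$ elements of $S$, and define
$$
\tau^2:=\frac1{1+(\eta^{-2}-1)(1-L/s)},\qquad\Sigma:=I-(1-\tau^2)xx^\top,\qquad\mu:=\frac{(1-\tau^2)\sqrt d}{4\sqrt{s-L}} .
$$
Then $\tau\le2\eta$ and, for large $s$, $\mu^2\ge d/(20s)$.

\begin{lemma}\label{lem:synth}
Under $\mathbb P$, condition on a set $S$ with $L\le s/2$. Let $H$ be a fixed matrix with $\ell$ columns, and let $\Gamma$ be a fixed matrix of rank at most $d-\ell$ with $HH^\top\preceq\Gamma$. From $A$, $H$ and $\Gamma$ one can compute in polynomial time a matrix whose law is within $e^{-cd}$, in total variation, of the law of
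$$
\mu H\chi x^\top+\Xi .
$$
Here $\Xi$ is a centered Gaussian matrix whose $i$th and $j$th rows have cross-covariance $\Gamma_{ij}\Sigma$.
\end{lemma}
\begin{pf}
A row of $A$ has inverse covariance $I+(\eta^{-2}-1)vv^\top$. The formula for Gaussian conditioning therefore gives
$$
A_1=Z-\frac{1-\tau^2}{\sqrt{s-L}}\,A_2\chi x^\top,
$$
where $Z$ is independent of $A_2$ and has independent centered Gaussian rows with covariance $\Sigma$. The rows of $A_2$ have covariance at least $I/2$, and $\ell\le d/4$. By the standard bound on the least singular value \cite{DS}, $A_2^\top A_2\succeq(d/16)I$ except with probability $e^{-cd}$. On this event the matrix
$$
\Gamma-\frac d{16}H(A_2^\top A_2)^{-1}H^\top
$$
lies between $0$ and $\Gamma$. It thus equals $VV^\top$ for some $V$ with $d-\ell$ columns. Let the rows of $O$ be an orthonormal basis of the orthogonal complement of the range of $A_2$, and set
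$$
W:=-\frac{\sqrt d}4H(A_2^\top A_2)^{-1}A_2^\top+VO .
$$
Then $WW^\top=\Gamma$ and $WA_2=-(\sqrt d/4)H$. Hence $WA_1=\mu H\chi x^\top+WZ$. Since $W$ is independent of $Z$, this matrix has the required law.
\end{pf}

If $H$ has nonnegative entries, then every row produced in this way has a nonnegative inner product with $x$, up to noise of size $\tau$. It remains to choose $H$ and $\Gamma$ so that, for the unknown $\chi$, many of these rows are independent Gaussian measurements.

\begin{theorem}\label{thm:reduction}
Let $\log^3s\le\omega\le s^{1/4}$ and $n\ge s^2$. Let $k$ be an integer with $1\le k\le\sqrt s/\omega$. Put $t:=1$ in the oblivious case and $t:=k$ in the adaptive case, and suppose that
$$
m\le\frac{skt}{20\omega^2}\qquad\mbox{and}\qquad M\ge sk^2t .
$$
Then any polynomial-time $\rho$-decoder for the parameters $(n,s,m,M)$ yields a polynomial-time test for $\mathrm{NS}(s,\lfloor s^2/\omega\rfloor)$ with advantage at least $\rho-o(1)$.
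\end{theorem}
\begin{pf}
Let $d:=\lfloor s^2/\omega\rfloor$. We first work under $\mathbb P$. The hypergeometric variable $L$ has mean $\ell/s\sim s/(4\omega)$, so with probability $1-o(1)$,
\begin{equation}\label{eq:L}
\frac{s}{4.5\,\omega}\le L\le\frac s{3\omega}.
\end{equation}
We condition on such a set $S$. For now we assume that $L$, and hence $\mu$, is known.

\emph{The construction.} We form $sk$ groups. Each group has $t$ blocks, and each block has $k$ rows. For the $j$th block of the $a$th group, draw a row vector $X_{a,j}\in\{0,1\}^\ell$ with independent entries of mean $\zeta:=1/(sk\omega)$. For the $a$th group, draw $h_a\in\R^k$ whose entries are absolute values of independent standard Gaussians. All these draws are independent. Let $P_a$ be the orthogonal projection onto $\R h_a$, let $U_t$ be the $t\times t$ matrix of ones, and put $\Theta:=(I_t+U_t)/2$. Define
\begin{itemize}
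\item $H$ as the matrix whose block $(a,j)$ is the $k\times\ell$ matrix $\mu^{-1}h_aX_{a,j}$;
\item $\Gamma$ as the block diagonal matrix whose part for the $a$th group is
$$
\Gamma_a:=\Theta\otimes P_a+U_t\otimes(I_k-P_a).
$$
\end{itemize}
Each diagonal $k\times k$ block of $\Gamma$ equals $I_k$. In particular, $\Gamma=I$ when $t=1$. Moreover,
$$
\mathrm{rank}\,\Gamma\le sk(t+k)\le2s^2/\omega^2\le d-\ell .
$$

We check that $HH^\top\preceq\Gamma$ with probability $1-o(1)$. The matrix $X$ with rows $X_{a,j}$ has $skt\le\ell$ rows, and $\zeta\ell\ge s^{1/4}/5$. The matrix Bernstein inequality \cite{Tr} gives $\|X-\Ex X\|^2\le C\zeta\ell\log s$ with probability $1-o(1)$. Since $U_{skt}\preceq sk\,I_{sk}\otimes U_t$ and $\zeta sk\le1$, we obtain
$$
XX^\top\preceq2\zeta^2\ell\,U_{skt}+2\|X-\Ex X\|^2I\preceq C\zeta\ell\log s\ I_{sk}\otimes\Theta .
$$
Consequently, $HH^\top$ is dominated by the block diagonal matrix with parts
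$$
C\mu^{-2}\zeta\ell\log s\ \|h_a\|_2^2\ \Theta\otimes P_a .
$$
With probability $1-o(1)$, we have $\|h_a\|_2^2\le Ck\log s$ for all $a$. Since $\mu^2\ge d/(20s)$, the scalar factor is then at most $C\log^2s/\omega\le1$, as required.

Let $\mathbf e\in\R^n$ be the indicator vector of the first $N-\ell$ coordinates. Then $\|\mathbf e\|_2\le s$ and $\ip{\mathbf e}{x}\ge1$. We apply Lemma~\ref{lem:synth} and add $s^{-4}\mathbf e$ to every row. Up to an error $o(1)$ in total variation, block $(a,j)$ of the resulting matrix is
\begin{equation}\label{eq:block}
(X_{a,j}\chi)\,h_ax^\top+\Xi_{a,j}+s^{-4}\mathbf 1\mathbf e^\top ,
\end{equation}
where $X$ and the $h_a$ have their unconditioned laws and, given them, $\Xi$ is as in the lemma. We analyze \eqref{eq:block} from now on. We append copies of $\mathbf e$ until there are $M$ rows $b_1,\dots,b_M$. Finally, we draw independent uniform signs $y_i$, set $\phi_i:=y_ib_i$, and shuffle the pairs $(\phi_i,y_i)$.

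\emph{All signs are correct.} The inner product of a row of \eqref{eq:block} with $x$ is at least $s^{-4}$ plus a centered Gaussian variable of standard deviation $\tau\le2s^{-5}$. Hence, with probability $1-o(1)$, all $\ip{b_i}{x}$ are positive and $y=\mathrm{sign}(\Phi x)$.

\emph{There are $m$ Gaussian rows.} Call block $(a,j)$ \emph{active} if $X_{a,j}\chi=1$. By \eqref{eq:L}, the blocks are active independently with probability
$$
L\zeta(1-\zeta)^{L-1}\ge\frac1{5k\omega^2}.
$$
A group therefore contains an active block with probability at least $t/(10k\omega^2)$. As $s/\omega^2\to\infty$, with probability $1-o(1)$ at least $st/(20\omega^2)$ groups contain one. We condition on such an $X$, take one active block from each of these groups, and select $m$ of their rows. This selection is made only in the analysis.

Different groups are independent, and the diagonal blocks of $\Gamma$ equal $I_k$ whatever the $h_a$ are. Hence the selected rows are independent, and each is distributed as
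$$
|\gamma_1|x+g^\perp+\tau\gamma_2x+s^{-4}\mathbf e ,
$$
where $\gamma_1,\gamma_2$ are standard Gaussians, $g^\perp$ is a standard Gaussian vector in $x^\perp$, and the three are independent. Let $\mathcal H_x$ be the law of $|\gamma_1|x+g^\perp$. A translation by a vector $w$ moves $\mathcal H_x$ by at most $2\|w\|_2$ in total variation, as one sees by treating the two components separately. Thus the joint law of the selected rows is within $2m(\tau+s^{-3})=o(1)$ of that of $m$ independent samples from $\mathcal H_x$. We replace the selected rows by such samples, using an optimal coupling that does not involve the other rows. After multiplication by the signs $y_i$, these are $m$ independent standard Gaussian rows.

When $t=1$, all rows of \eqref{eq:block} are independent given $S$ and $X$, because $\Gamma=I$ and the entries of the $h_a$ are independent. The unselected rows are then oblivious. In either case, the decoder's input is within $o(1)$ of an admissible one. Its output satisfies $\ip{\hat x}{x}\ge\rho$ with probability at least $\rho-o(1)$.

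\emph{The test.} For each candidate value $L\le s/2$, run the construction and the decoder. Abandon a run if the construction fails or the decoder does not return a unit vector within its time bound. Let $\tilde x\in\R^N$ consist of the first $N-\ell$ entries of the output, followed by zeros. Accept if, for some run, the convex system
$$
u\in\sqrt sB_1\cap B_2,\qquad\ip{\tilde x}{u}\ge\rho/2,\qquad\|Au\|_1\le\rho d/8
$$
has a solution $u\in\R^N$.

Under $\mathbb P$, we have $\|Av\|_1\le\eta d$ with probability $1-o(1)$. Also $\ip{\tilde x}{v}=\sqrt{1-L/s}\,\ip{\hat x}{x}$ for the true $L$. Hence $u=v$ is a solution with probability at least $\rho-o(1)$.

Under $\mathbb Q$, Lemma~\ref{lem:conc} applies because $d/(s\log s)\to\infty$. With probability $1-o(1)$, every $u\in\sqrt sB_1\cap B_2$ satisfies $\|Au\|_1/d\ge\sqrt{2/\pi}\,\|u\|_2-\rho/8$. A solution of the system would have $\|u\|_2\ge\rho/2$, and so $\|Au\|_1>\rho d/4$. Therefore no run accepts.
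\end{pf}

\begin{corollary}\label{cor:hard}
Assume Hypothesis~\ref{hyp}. Fix $\epsilon,\rho\in(0,1)$, and let $n\ge s^2$ and $m\ge s$. There is no polynomial-time $\rho$-decoder
\begin{itemize}
\item[(i)] for oblivious extra rows, if $m\le s^{1-\epsilon}\kappa$;
\item[(ii)] for adaptive extra rows, if $m\le s^{1-\epsilon}\kappa^2$.
\end{itemize}
In particular, when $M\ge m\sqrt s$, there is none for $m\le s^{3/2-\epsilon}$ in case (i), and none for $m\le s^{2-\epsilon}$ in case (ii).
\end{corollary}
\begin{pf}
Let $\beta=1$ in case (i) and $\beta=2$ in case (ii). Take $\omega:=s^{\epsilon/10}$ and $k:=\lceil(20\omega^2m/s)^{1/\beta}\rceil$. Since $kt=k^\beta$, the condition on $m$ in Theorem~\ref{thm:reduction} holds. Moreover,
$$
k^\beta\le80\omega^2m/s\le80\omega^{-8}\kappa^\beta,
$$
so $k\le80\kappa/\omega^4$. For large $s$, it follows that $k\le\sqrt s/\omega$ and $sk^2t\le80\omega^2mk\le m\kappa\le M$. A decoder would thus contradict Hypothesis~\ref{hyp} with $\epsilon/10$ in place of $\epsilon$.
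\end{pf}

\subsection{An unconditional bound for low-degree polynomials}

Low-degree polynomials are a standard restricted class of tests \cite{KWB}. A single computation, of the type carried out in \cite{MW,KKMR}, covers both Hypothesis~\ref{hyp} and the oblivious 1-bit problem itself.

Let $\mathcal A$ be a probability law on $\R$, and let $n\ge s^2$. Under $\mathbb P_{\mathcal A}$, draw $v=\mathbf 1_S/\sqrt s\in\R^n$ with $S$ uniform of size $s$. Then draw $M$ independent rows $\xi v+g^\perp$, where $\xi$ has law $\mathcal A$ and $g^\perp$ is an independent standard Gaussian vector in $v^\perp$. Under $\mathbb Q$, the $M$ rows are standard Gaussian. Let $\mathrm{Adv}_D$ be the supremum of $\Ex_{\mathbb P_{\mathcal A}}f$ over the polynomials $f$ of degree at most $D$ with $\Ex_{\mathbb Q}f=0$ and $\Ex_{\mathbb Q}f^2=1$.

\begin{prop}\label{prop:lowdeg}
Suppose that $\Ex e^{\xi^2/4}\le\sqrt2$ and $2\le2D\le\omega\le s/2$. If
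$$
M\le\frac1{\omega^2}\min\Big\{\frac s{(\Ex\xi)^2},\ s^2\Big\},
$$
then $\mathrm{Adv}_D^2\le CD/\omega$.
\end{prop}
\begin{pf}
Let $\psi_j$ be the orthonormal Hermite polynomials, and put $a_j:=\Ex\psi_j(\xi)$. Then $a_0=1$ and $a_1=\Ex\xi$. Cram\'er's inequality $|\psi_j(t)|\le1.09e^{t^2/4}$ gives $|a_j|\le2$. For one row $b$ and fixed $v$, the expectation of a polynomial equals its Gaussian inner product with $\sum_ja_j\psi_j(\ip{b}{v})$. Also $\Ex_{\mathbb Q}\psi_j(\ip{b}{v})\psi_j(\ip{b}{v'})=\ip{v}{v'}^j$, and terms of different degrees are orthogonal. With $v'$ an independent copy of $v$, it follows that
$$
\mathrm{Adv}_D^2=\sum_{i=1}^D\Ex\ip{v}{v'}^i\sum_{j_1+\dots+j_M=i}a_{j_1}^2\cdots a_{j_M}^2 .
$$
The inner sum is the coefficient of $z^i$ in $(\sum_ja_j^2z^j)^M$. Taking $z=\omega/s\le1/2$ bounds it by
$$
z^{-i}\exp\big(M(a_1^2z+8z^2)\big)\le e^9(s/\omega)^i .
$$
The $i$th factorial moment of $|S\cap S'|$ is at most $(s^2/n)^i\le1$. Its $i$th moment is therefore at most the $i$th Bell number, which is at most $i^i$. Hence $\Ex\ip{v}{v'}^i\le(D/s)^i$ for $i\le D$, and $\mathrm{Adv}_D^2\le e^9\sum_{i\ge1}(D/\omega)^i\le2e^9D/\omega$.
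\end{pf}

First let $\xi$ be a centered Gaussian of variance $\eta^2$. The proposition shows that $\mathrm{Adv}_D\to0$ for $\mathrm{NS}(s,\lfloor s^{2-\epsilon}\rfloor)$ whenever $D=o(s^{\epsilon/2})$. This is evidence for Hypothesis~\ref{hyp}, although not a proof of it.

Next let $\alpha\ge s^{-1/2}$. Let $\xi$ be the absolute value of a standard Gaussian with probability $\alpha$, and let $\xi=\eta$ otherwise. After multiplication by random signs, the rows form a 1-bit instance with signal $v$. They are independent and identically distributed, and each is standard Gaussian with probability $\alpha$. Since $\Ex\xi\le2\alpha$, polynomials of degree $o(\omega)$ cannot separate this instance from a Gaussian matrix with random labels as long as
$$
\alpha M\le\frac{s}{4\alpha\omega^2}.
$$
The left side is the expected number of Gaussian rows. This is the threshold $s\kappa$ with $\kappa=1/\alpha$, and the choice $\alpha=s^{-1/2}$ gives the exponent $3/2$.

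\section{Summary and Conclusion}\label{sec:conclusion}

The $\ell_0$ model of Shen and Suter is accurate whenever the measurement matrix contains about $s\log n$ Gaussian rows. We gave a blind polynomial-time algorithm with the same error bound. Up to logarithms, it needs $s^{3/2}$ Gaussian rows among oblivious extra rows and $s^2$ among adaptive ones. Under Hypothesis~\ref{hyp} both exponents are optimal, as is the dependence on the fraction of Gaussian rows. Under that hypothesis, therefore, the $\ell_0$ model has a polynomial advantage over every efficient method in the 1-bit setting, an advantage that it does not have for linear measurements with the same matrices.

Two questions remain open. One is whether the lower bounds can be derived from the planted clique conjecture. The other is whether a nearly linear number of Gaussian rows suffices when the signal is drawn at random, independently of the whole matrix.

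\end{document}
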